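# Echoes of Echoes: The Sharp Composition Law for Personalized Shuffling with Client Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with a shuffler is usually analyzed in two moves: amplify the privacy of one round or coordinate, then compose. The second move is unjustified once a client's next input depends on her own earlier noisy reports, as it does under error feedback. We determine what replaces it.

For $n$ users, $T$ fresh shuffles and a fixed local budget $\epsilon$ per round, the worst-case central privacy parameter is $e^{\sqrt{B(\epsilon)T}}/\sqrt n$ up to a factor $n^{o(1)}$, rather than $\sqrt{T/n}$. The constant $B$ is explicit, and equals $\epsilon^2/4$ for Gaussian noise. Amplification therefore has a sharp threshold at $\ln^2 n/(4B(\epsilon))$ rounds. Below it, every protocol is private, whatever its alphabet, client memory and server adaptivity. Above it, sign error feedback reveals a user's bit from the round sums alone. We obtain the same sharp results for every profile of personalized budgets in a fixed range.

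## Introduction

In private Federated Learning (FL), users perturb their updates locally, and a shuffler hides who sent which report (Bittau et al. 2017). One shuffle of $n$ reports turns a constant local budget into a central budget of about $n^{-1/2}$ (Erlingsson et al. 2019; Balle et al. 2019; Feldman, McMillan, and Talwar 2021; Takagi and Liew 2026). Liu et al. (2023) opened the study of personalized budgets, which was continued by Chen, Cao, and Ge (2024) and Liu et al. (2024).

Training needs many shuffles: one per round, or one per coordinate. Their total cost is computed by a composition theorem (Erlingsson et al. 2020; Cheu et al. 2022; Liu et al. 2023). This is valid when the inputs to each shuffle depend only on the data and on public outputs.

A client, however, also knows her own noise. The S-APES framework of Liu et al. (2023) selects coordinates after perturbing them. Error feedback (Karimireddy et al. 2019) subtracts what was sent from what should have been sent, and reuses the difference. Passing such a quantity through a local randomizer again is harmless for local composition. Its effect on the central guarantee has, to our knowledge, not been determined. Beimel et al. (2020) allow stateful parties in the shuffle model, but they study what can be computed rather than amplification.

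| Analysis | Client memory | Central budget | Rounds protected |
|---|---|---|---|
| Amplify, then compose | no | $\sqrt{T/n}$ | about $n$ |
| Whole sequence as one report | yes | $e^{O(T)}/\sqrt n$ | $\Theta(\ln n)$ |
| This work (tight) | yes | $e^{\sqrt{B(\epsilon)T}}/\sqrt n$ | $(1+o(1))\ln^2 n/(4B(\epsilon))$ |

*Table 1: Equal, constant local budgets. Factors $n^{o(1)}$ are omitted from the third column.*

We answer this question with matching bounds (Table 1). In a single shuffle, a user is hidden by others who could have sent her report. Feldman et al. call them clones, and Liu et al. call them echoes. With memory, a user who serves as an echo acquires a different state, so she needs echoes of her own in later rounds. Privacy lasts as long as the crowd can conceal this growing population.

The contributions are as follows.

(i) We prove a central privacy bound for all protocols with client memory, under pure or Gaussian personalized local guarantees. It depends on one explicit quantity, the effective crowd size $n_T$.

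(ii) We show that sign error feedback with decreasing step sizes attains this bound. The attack reads only sums, so the same law governs secure aggregation.

(iii) We deduce the number of rounds that amplification survives, including its leading constant.

## Preliminaries

### Central and Local Differential Privacy

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon^c,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^{\epsilon^c}\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one user.

We treat two types of local guarantee together.

- In the *pure* type, $\pi$ is uniform on $\{\pm1\}$ and $\varphi(\theta)=\ln\cosh\theta$.
- In the *Gaussian* type, $\pi=\mathcal N(0,1)$ and $\varphi(\theta)=\theta^2/2$.

Put $R_\theta(dy)=e^{\theta y-\varphi(\theta)}\pi(dy)$. The randomizer $u\mapsto R_{u\epsilon/2}$ on $u\in\{\pm1\}$ is randomized response in the first type and the Gaussian mechanism in the second.

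**Definition 2 (Closeness).** Laws $P,Q$ are *$\epsilon$-close* if $P=R_{\epsilon/2}G$ and $Q=R_{-\epsilon/2}G$ for some Markov kernel $G$.

In the pure type this is equivalent to $e^{-\epsilon}\le dP/dQ\le e^\epsilon$ (Kairouz, Oh, and Viswanath 2015). In the Gaussian type it is $\epsilon$-Gaussian DP (Dong, Roth, and Su 2022). The relation is symmetric, and it persists when $\epsilon$ increases. All spaces are standard Borel, and kernels are taken to be measurable in their parameters.

### Shuffle-based Privacy with Memory

The *state* of user $i$ before round $t$ consists of her data and her own reports $Y_{i,1},\dots,Y_{i,t-1}$. Let $z$ be the public transcript so far. Given the states and $z$, the users independently draw
$$Y_{i,t}\sim P_{i,t}(\cdot\mid \text{state of }i,\ z).$$
The shuffler appends the multiset of these reports to $z$. Central privacy refers to the transcript after $T$ rounds.

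Separately shuffled coordinates count as rounds. Coins used by the analyzer, or by users to choose their inputs, may be fixed in advance, since DP is preserved under mixtures.

**Definition 3 (Personalized Budgets).** A protocol *respects* $(\epsilon_1,\dots,\epsilon_n)$ if $P_{i,t}(\cdot\mid s,z)$ and $P_{j,t}(\cdot\mid s',z)$ are $\max(\epsilon_i,\epsilon_j)$-close for all $t,z$, all users $i,j$ and all states $s,s'$.

The case $i=j$ is the local guarantee for one round. Some condition for $i\ne j$ is necessary, because reports could otherwise carry names. The definition holds, however the inputs are computed from the states, for:

- any common $\epsilon$-LDP randomizer;
- randomized response with personal budgets;
- $\mathcal N(u,I_d)$ with personal clipping $\|u\|\le\epsilon_i/2$;
- the Clip-Laplace randomizer used by Liu et al. (Appendix A).

Throughout, the type is fixed and all budgets lie in a fixed interval $[a,b]$ with $a>0$. The constants $C,c,T_0$ and those in $O(\cdot)$ depend only on $a$ and $b$, unless stated otherwise.

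### Privacy Tools

For $\xi\sim R_{\epsilon/2}$ define
$$\psi_\epsilon(\alpha)=\ln \mathbb E e^{-\alpha\epsilon\xi}=\varphi\big((1-2\alpha)\epsilon/2\big)-\varphi(\epsilon/2),\qquad B(\epsilon)=-\int_0^1\psi_\epsilon(\alpha)\frac{d\alpha}{\alpha}.$$
We have $\psi_\epsilon(0)=\psi_\epsilon(1)=0$ and $0<\psi_\epsilon''\le\epsilon^2$. Hence
$$0\le-\psi_\epsilon(\alpha)\le\epsilon^2\alpha(1-\alpha)/2\qquad(0\le\alpha\le1).\tag{1}$$
In the Gaussian type $B(\epsilon)=\epsilon^2/4$. In the pure type $B(\epsilon)=\epsilon^2/4-O(\epsilon^4)$ as $\epsilon\to0$. Let $B_->0$ and $B_+$ be the minimum and maximum of $B$ on $[a,b]$.

Put $K_\epsilon(\alpha)=\alpha\psi_\epsilon'(\alpha)-\psi_\epsilon(\alpha)$. Since $K_\epsilon'=\alpha\psi_\epsilon''$, this function increases on $[0,1]$ and lies between $0$ and $\epsilon^2\alpha^2/2$. Since $\int_0^1\psi_\epsilon'=0$,
$$\int_0^1K_\epsilon(\alpha)\frac{d\alpha}{\alpha}=B(\epsilon).\tag{2}$$
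The attack produces the integral that defines $B$, and the privacy proof produces the integral in (2). This identity is why the two bounds meet.

**Lemma 1 (Interpolation).** Let $P,Q$ be $\epsilon$-close via $G$, and let $A_\alpha=R_{(1-2\alpha)\epsilon/2}G$ for $\alpha\in[0,1]$. Then $A_0=P$, $A_1=Q$, and for all $\lambda>0$,
$$\ln\mathbb E_{A_\alpha}\Big[\Big(\frac{dA_\alpha}{dP}\Big)^{\lambda}\Big]\le\lambda K_\epsilon(\alpha)+\frac{\lambda^2\epsilon^2\alpha^2}{2}.$$
The same holds for $dA_\alpha/dQ$, with $1-\alpha$ in place of $\alpha$ on the right.

*Proof.* Before $G$ is applied, the density is $e^{-\alpha\epsilon y-\psi_\epsilon(\alpha)}$. By data processing, the left side is at most $\psi_\epsilon((1+\lambda)\alpha)-(1+\lambda)\psi_\epsilon(\alpha)$. Expand at $\alpha$ and use $\psi_\epsilon''\le\epsilon^2$. The last claim follows by reflecting $y\mapsto-y$. ∎

## Proposed Methods

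This section defines the quantity that governs privacy, and then the protocol that attains it.

### Effective Crowd Size

**Definition 4.** The *echo sum* is $N(\ell)=\sum_{i=1}^n e^{-B(\epsilon_i)\ell}$ for $\ell\ge0$. The *effective crowd size* $n_T\in(0,n)$ is the unique solution of
$$\frac12\int_0^\infty\ln_+\frac{N(\ell)}{n_T}\,d\ell=T,\qquad \ln_+=\max(\ln,0).$$

For equal budgets, $n_T=n\,e^{-2\sqrt{B(\epsilon)T}}$.

Let $H=\frac12\ln(n/n_T)$. For $s\in[0,H]$ define $\ell(s)$ by
$$N(\ell(s))=n_Te^{2s},\tag{3}$$
and put $\ell(s)=0$ for $s>H$. The derivative of $\ln N$ lies in $[-B_+,-B_-]$. So $\ell(H)=0$, and on $[0,H]$ the slope of $\ell$ lies in $[-2/B_-,-2/B_+]$. Together with Fubini's theorem, this gives
$$\int_0^H\ell(s)\,ds=T,\qquad \sqrt{B_-T}\le H\le\sqrt{B_+T},\qquad \ell(0)=O(\sqrt T).\tag{4}$$

### Error-Feedback Protocol

**Algorithm 1.** The inputs are bits $x_i\in\{\pm1\}$ and step sizes $\eta_t>0$. User $i$ sets $\Delta_{i,0}=x_i$. For $t=1,\dots,T$ she does the following.

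1. Set $u=\operatorname{sign}(\Delta_{i,t-1})$, with $\operatorname{sign}(0)=1$.
2. Send $Y_{i,t}\sim R_{u\epsilon_i/2}$ to the shuffler.
3. Set $\Delta_{i,t}=\Delta_{i,t-1}-\eta_tY_{i,t}$.

The analyzer outputs $Z=\sum_t\eta_t\sum_iY_{i,t}=\sum_i(x_i-\Delta_{i,T})$.

This protocol respects the budgets. The idea of correcting earlier channel noise at shrinking scales is due to Schalkwijk and Kailath (1966), and it also underlies beta encoders (Daubechies et al. 2006). We choose the schedule
$$\eta_t=e^{-s(t)},\qquad\text{where } s(t)\in[0,H]\text{ solves }\int_0^{s(t)}\ell(s)\,ds=t.\tag{5}$$

**Theorem 1 (Convergence).** With the steps (5), for all inputs,
$$\sum_i\mathbb E\Delta_{i,T}^2\le CT\,n_T,\qquad \max_i\mathbb E\Delta_{i,T}^2\le CTe^{-c\sqrt T}.$$

The proof is in Appendix B.

*Discussion.* Up to the factor $T$, the output is only as noisy as a sum over $n_T$ users. The rest of the noise is cancelled by the users who generated it.

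## Privacy Analysis

We recall what existing tools give, state the new bounds, and then prove the main lemma.

### Baseline Results

Take a common pure randomizer with a constant budget. Without memory, amplification and advanced composition give $\epsilon^c=O(\sqrt{T/n}\,\ln(T/\delta))$ while this is at most one.

With memory, that argument fails. Given the public transcript, the hidden states of many users can be distributed differently under $D$ and $D'$.

If there is no server feedback, one can regard a user's whole sequence as a single $T\epsilon$-LDP report. The bound of Feldman et al. then gives $O(e^{T\epsilon/2}\sqrt{\ln(1/\delta)/n})$. This says nothing once $T\epsilon>\ln n$.

### Main Results

**Theorem 2 (Central Upper Bound).** Let $T\ge2$ and $0<\delta\le1/2$. Every $T$-round protocol that respects $(\epsilon_1,\dots,\epsilon_n)$ is $(\epsilon^c,\delta)$-DP with
$$\epsilon^c=\frac{\exp\big(C\,T^{1/4}\ln T+C\sqrt{\ln(1/\delta)}\big)}{\sqrt{n_T}},$$
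provided that this quantity is at most $1$.

**Theorem 3 (Central Lower Bound).** Run Algorithm 1 with the steps (5), and fix any target user.

(i) From $Z$ and the other users' data, the target's bit can be recovered with error probability at most $CTn_T$.

(ii) If $T\ge T_0$ and $Z$ is $(\epsilon^c,\delta)$-DP, then $\epsilon^c+\delta\ge c\min\{1,(Tn_T)^{-1/2}\}$.

**Theorem 4 (Sharp Threshold).** Let
$$T^*=\frac12\int_0^\infty\ln_+\Big(\sum_{i=1}^ne^{-B(\epsilon_i)\ell}\Big)d\ell .$$
Fix $\gamma\in(0,1)$ and $A\ge1$. There is $c=c(a,b,\gamma)>0$ such that the following hold for all sufficiently large $n$ and all budget profiles.

(i) If $T\le(1-\gamma)T^*$, every protocol that respects the budgets is $(n^{-c},n^{-A})$-DP.

(ii) If $T\ge(1+\gamma)T^*$, some such protocol reveals any target's bit, given the other users' data, with error probability at most $n^{-c}$.

The proofs are completed in Appendix A.

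*Discussion.* (i) For $T_0\le T\le(1-\gamma)T^*$ and $\delta=n^{-A}$, the worst-case central budget is $n_T^{-1/2}\,n^{o(1)}$. To this precision, large alphabets and server feedback add nothing to the scalar protocol of Algorithm 1.

(ii) For equal Gaussian budgets the threshold is $\epsilon\sqrt T=\ln n$. Amplification ends when the composed local Gaussian DP parameter reaches $\ln n$.

(iii) Round sums are functions of the shuffled transcript, and $Z$ is a function of the round sums. All three theorems therefore hold when the shuffler is replaced by exact secure summation.

(iv) Guarantees for single coordinates cannot in general justify composition over dependent coordinates. We do not claim that the particular bound stated for S-APES is false. Its top-$b$ rule is not an instance of Algorithm 1 and needs its own analysis.

### Echoes of Echoes: Privacy Amplification Analysis

We couple two executions so that their transcripts are identical. The coupling distorts the reports of a secret, growing set of users, and we show that the crowd conceals the distortion. This is an approximate coupling in the spirit of Barthe et al. (2016). Concealment is proved by a version of the truncated moment method for mixtures (Ingster and Suslina 2003). The new ingredient is the matching in Step (i), which shares the distortion between old and young echoes.

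Consider a block of rounds, numbered $1,\dots,w$, and fix the transcript that precedes it. A *run* is the array of all labelled reports in the block, started from a given vector of states.

**Lemma 2 (One Phase).** Let $q\ge1$ be an integer, and let $m\ge q$, $\ell\ge1$ and $\epsilon\in[a,b]$. Suppose that two state vectors differ in at most $m$ users, and that $U$ users have budget at most $\epsilon$. Put
$$m'=9\ell m e^{w/\ell},\qquad \kappa=e^{b^2/2+b\sqrt{2q+2\ln(2wm')}},\qquad \Theta=e^{B(\epsilon)\ell+b^2+b\sqrt{5\ell\ln(400\ell)}},$$
$$\rho=4\kappa\Theta m'^2/U,\qquad \chi=8\kappa\sqrt{wq\rho}.$$
If $\chi\le1$, there is a joint law of two runs, one from each state vector, with these properties.

(a) Except with probability $2we^{-q}$, the runs have the same multiset in every round, and their final states differ in at most $m'$ users.

(b) For either run, its marginal law $\tilde{\mathbb P}$ and its true law $\mathbb P$ satisfy
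$$|\tilde{\mathbb P}f-\mathbb Pf|\le\chi\,\mathbb Pf+3e^{-q/2}$$
for every $f$ with values in $[0,1]$. Here $\mathbb Pf$ denotes the expectation of $f$.

*Proof.*

**Step (i): the coupling.** Let $I$ be the set of users whose initial states differ. Put $\nu_t=8\ell me^{t/\ell}$ and $M=\lfloor\nu_w\rfloor$, so that $m+M\le m'$. From $\chi\le1$ we get $2q\rho\le1$, and hence $U\ge2m'$.

Choose $M$ disjoint pools of users outside $I$ with budgets at most $\epsilon$, each of size
$$g=\lfloor(U-m)/M\rfloor\ge U/(2M).$$
Draw $S_j$ uniformly from pool $j$, independently over $j$, and call this user *echo $j$*. She is born in the first round $t_j\ge1$ with $\nu_{t_j}\ge j$. She is *active* from then until she retires. Users in $I$ and retired echoes are *passive*.

Round $t$ proceeds as follows, with all draws independent given the past.

1. Let $F$ be the number of passive users. If $F>\nu_t/(4\ell)$, *abort*: finish both runs independently under their true laws.
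2. A user who is neither active nor passive has the same state in both runs. She draws one report from her true law and sends it in both.
3. List the passive users in a fixed order, followed by the active echoes in increasing order of $j$. Call the list $v_1,\dots,v_k$. Let $\alpha_p$ be $(p-F)/(k+1-2F)$, clipped to $[0,1]$.
4. For each $p$, let $P$ be the true law of $v_p$ in run 1, and let $Q$ be the true law of $v_{k+1-p}$ in run 2. Apply Lemma 1, with budget $\epsilon$ if both users are active and with budget $b$ otherwise. Draw one report from $A_{\alpha_p}$. It is sent by $v_p$ in run 1 and by $v_{k+1-p}$ in run 2.
5. A user's *ratio* in a run is the density of the law just used with respect to her true law, evaluated at her report. An echo retires as soon as the product of her ratios reaches $\Theta$ in either run.

If there is no abort, the multisets agree, and only $I$ and the echoes can have different states.

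We have $\alpha_{k+1-p}=1-\alpha_p$. So in both runs, the ratio of $v_p$ obeys Lemma 1 with parameter $\alpha_p$. In particular, passive users have ratio $1$.

**Step (ii): aborting is rare.** The number of echoes born in round $t$ is at least
$$\nu_t(1-e^{-1/\ell})-1\ge\nu_t/(2\ell)-1\ge\nu_t/(4\ell).$$
They occupy the end of the list. Before an abort, passive users are therefore matched only with newborn echoes. Also,
$$k+1-2F\ge\nu_t\big(1-\tfrac1{2\ell}\big)\ge\nu_{t-1}.$$
An active echo $j$ at position $p$ has $p-F\le j\le\nu_{t_j}$. So in round $t_j+1+\tau$, for $\tau\ge1$, her partner is active and her parameter is at most $e^{-\tau/\ell}$.

Fix a run and $\lambda>0$. Lemma 1 bounds the conditional log-moment of order $\lambda$ of her ratio by

- $(\lambda+\lambda^2)b^2/2$ in each of the rounds $t_j$ and $t_j+1$;
- $\lambda K_\epsilon(e^{-\tau/\ell})+\lambda^2b^2e^{-2\tau/\ell}/2$ in round $t_j+1+\tau$.

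These bounds are deterministic and nonnegative, so they also hold after retirement or an abort. Comparing sums with integrals and using (2), their total is at most
$$\lambda\big(b^2+B(\epsilon)\ell\big)+\tfrac54\lambda^2b^2\ell .$$

Within one run, the reports of a round are conditionally independent. The moment bounds therefore multiply over any fixed set of $d$ echo indices. Apply Markov's inequality with $\lambda=\frac2b\sqrt{\ln(400\ell)/(5\ell)}$. The probability that all $d$ final products are at least $\Theta$ is at most $(400\ell)^{-d}$.

A product does not change after retirement, and $|I|\le\nu_t/(8\ell)$. So an abort in round $t$ requires that, in one of the runs, at least $d=\lceil\nu_t/(16\ell)\rceil$ of the first $\lfloor\nu_t\rfloor$ echoes have final product at least $\Theta$. Since $d\ge m/2\ge q/2$, this has probability at most
$$2\binom{\lfloor\nu_t\rfloor}{d}(400\ell)^{-d}\le2(16e/400)^d\le2e^{-2d}\le2e^{-q}.$$
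Summing over $t$ proves (a).

**Step (iii): the crowd conceals the echoes.** Consider run 1; run 2 is symmetric. Until an abort, run 2 is a rearrangement of run 1 by a rule determined by $S$ and the past. Given $S$, the law used for each report of run 1 is therefore a function of the earlier rounds of run 1 alone.

*Truncation.* Put $\zeta=e^{-q}/(2wm')$. By Lemma 1, every ratio $r$ satisfies $\ln\mathbb E r^\lambda\le(\lambda+\lambda^2)b^2/2$ under the law used. Markov's inequality, optimized over $\lambda$, gives $\Pr[r>\kappa]\le\zeta$.

Replace $r$ by
$$\hat r=\frac{\min(r,\kappa)}{\int\min(r,\kappa)\,dP},$$
where $P$ is the user's true law. The denominator is at least $1-\zeta$, and the law of the report changes by at most $\zeta$ in total variation. At most $Mw$ reports are affected, so the law of the run changes by at most $e^{-q}/2$.

We now have $|\hat r-1|\le2\kappa$. By the retirement rule and $(1-\zeta)^{-w}\le2$, each echo's running product of the $\hat r$ never exceeds $\Lambda=2\kappa\Theta$. Note that $M\Lambda/g\le\rho$.

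*A martingale.* Work under $\mathbb P$, and reveal the reports one at a time, round by round. Let $L_S$ be the product of all the $\hat r$. Let $L_S(t,i)$ be the partial product just before $Y_{i,t}$ is revealed.

The truncated run has density $L=\mathbb E_SL_S$. This is the final value of a martingale that starts at $1$. Its increment at $(t,i)$ is bounded in absolute value by the predictable quantity
$$c_{t,i}=2\kappa\,\mathbb E_S\big[L_S(t,i)\mathbf 1\{i\in S\}\big].$$
Let $S'$ be an independent copy of $S$. Since the pools are disjoint,
$$V:=\sum_{t,i}c_{t,i}^2=4\kappa^2\sum_{t,j}\mathbb E_{S,S'}\big[\mathbf 1\{S_j=S'_j\}\,L_S(t,S_j)\,L_{S'}(t,S_j)\big].\tag{6}$$

*Moments of $V$.* Take independent copies $S^1,\dots,S^{2q}$. Let $o_p$ count the indices $j$ with $S^p_j\in\{S^1_j,\dots,S^{p-1}_j\}$.

Fix the copies, and multiply one partial product of each $L_{S^p}$, stopped at any fixed time. The expectation of this product under $\mathbb P$ is at most $\Lambda^{o_1+\dots+o_{2q}}$. To see this, bound the contribution of each repeated echo by $\Lambda$. What remains has at most one factor $\hat r$ per report, so it has mean $1$.

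Given the earlier copies, independence across pools yields
$$\mathbb E\Lambda^{o_p}\le\big(1+(p-1)\Lambda/g\big)^M\le e^{(p-1)\rho},$$
$$\mathbb E\big[|S^p\cap S^{p-1}|\,\Lambda^{o_p}\big]\le(M\Lambda/g)\,e^{(p-1)\rho}\le\rho\,e^{(p-1)\rho}.$$
Raise (6) to the power $q$. Use the first estimate for odd $p$ and the second for even $p$. Since $2q\rho\le1$,
$$\mathbb EV^q\le(4\kappa^2w\rho)^qe^{q(2q-1)\rho}\le(4e\kappa^2w\rho)^q.$$
The same argument with two copies gives $\mathbb EL^2\le e^\rho$.

*Concentration.* Put $v=4e^2\kappa^2w\rho$. Markov's inequality gives $\mathbb P(V>v)\le e^{-q}$. Hoeffding's lemma, applied to each increment, gives $\mathbb E e^{\lambda(L-1)-\lambda^2V/2}\le1$ for all real $\lambda$. Therefore
$$\mathbb P(|L-1|>\chi)\le e^{-q}+2e^{-\chi^2/(2v)}\le3e^{-q}.$$
By the Cauchy–Schwarz inequality,
$$|\mathbb E[(L-1)f]|\le\chi\,\mathbb Pf+\sqrt{3(e^\rho-1)e^{-q}}\le\chi\,\mathbb Pf+2e^{-q/2}.$$
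Adding the truncation error proves (b). ∎

## Numerical Examples

Both examples are evaluations of the proved bounds, in the Gaussian type.

**A finite attack.** Let $n=10^6$, $\epsilon=1$ and $T=1500$, and publish only the round sums. Without memory the transcript satisfies Gaussian DP with parameter $\sqrt{T/n}<0.039$. A uniformly random bit can then be guessed with probability below $51\%$.

Algorithm 1 with $\eta_t=e^{-t/100}$ uses the same clipping and the same noise. It reveals the bit with probability above $97\%$ (Appendix B).

**A cautious minority.** Let $n^\theta$ users have budget $a$ and the rest have budget $b>a$, where $a^2/b^2\le\theta<1$. Up to $O(1)$, $\ln N$ is the maximum of two linear functions. Integrating gives
$$T^*=(1+o(1))\Big(\frac{\theta^2}{a^2}+\frac{(1-\theta)^2}{b^2-a^2}\Big)\ln^2n .$$
Take the range $[0.05,1]$ used by Liu et al. Asymptotically, just $\sqrt n$ cautious users multiply the number of protected rounds by more than $100$, for everybody.

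## Conclusion

When clients remember their noise, a crowd of $n$ users protects like a crowd of $n_T$ users. Amplification lasts for order $\ln^2n$ rounds, and sign error feedback attains the threshold. Two questions remain open: the true size of the lower-order factor in Theorem 2, and the law for budgets that tend to zero or infinity with $n$.

## Appendix

### A. Privacy Analysis

#### Proof of Theorem 2

Write $\Gamma$ for any factor of the form $\exp O\big(T^{1/4}\ln T+\sqrt{\ln(1/\delta)}\big)$. Its value may change from line to line.

*Phases.* Put $h=T^{1/4}$ and $J=\lceil H/h\rceil=O(T^{1/4})$. For $0\le k<J$, let $\ell_k=1+\ell(kh)$, and give phase $k$ length $w_k=\lceil h\ell_k\rceil$. Since $\ell$ decreases, (4) shows that these lengths sum to at least $T$. Cut the schedule at round $T$. At most $T$ phases remain, each with $w_k\le T$ and $w_k/\ell_k\le h+1$.

Put $q=\lceil2\ln(22T^2/\delta)\rceil$, $m_0=q$ and $m_{k+1}=9\ell_km_ke^{w_k/\ell_k}$. Then
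$$m_{k+1}\le q\,(9e\ell_0)^Je^{(k+1)h}\le\Gamma e^{kh}.$$

*Choice of echoes.* In phase $k$, group the users by $\lfloor B(\epsilon_i)\ell_k\rfloor$. There are at most $1+B_+\ell_k$ groups. Take a group that contributes most to $N(\ell_k)$, and apply Lemma 2 with $\epsilon$ equal to the largest budget in that group. Using $N(\ell_k)\ge e^{-B_+}N(\ell(kh))$ and (3),
$$Ue^{-B(\epsilon)\ell_k}\ge\frac{N(\ell_k)}{e(1+B_+\ell_k)}\ge\frac{n_Te^{2kh}}{\Gamma}.$$

By (4), both $kh$ and $\ell_k$ are $O(\sqrt T)$. Hence $\kappa\le\Gamma$ and $\Theta\le\Gamma e^{B(\epsilon)\ell_k}$. The factors $e^{2kh}$ cancel in $\rho$, so in every phase
$$\rho\le\Gamma/n_T,\qquad\chi\le\Gamma/\sqrt{n_T}.$$
For $C$ large enough, this gives $\chi\le\bar\chi:=\epsilon^c/(3T)\le1/3$. In particular, the hypothesis of Lemma 2 holds.

*Chaining.* Fix an event for the final transcript. Let $f_k(z,\mathbf s)$ be its probability when phase $k$ starts from transcript $z$ and states $\mathbf s$. We show by backward induction that
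$$\omega_kf_k(z,\mathbf s)\le f_k(z,\mathbf s')+\delta_k$$
whenever $\mathbf s$ and $\mathbf s'$ differ in at most $m_k$ users. After the last phase this holds with $\omega=1$ and additive term $0$.

For the inductive step, let $\tilde f$ and $\tilde f'$ be the expectations of $f_{k+1}$ in the two coupled runs of Lemma 2. Parts (b) and (a), with the induction hypothesis, give
$$(1-\bar\chi)f_k(z,\mathbf s)\le\tilde f+3e^{-q/2},$$
$$\omega_{k+1}\tilde f\le\tilde f'+\delta_{k+1}+2Te^{-q},$$
$$\tilde f'\le(1+\bar\chi)f_k(z,\mathbf s')+3e^{-q/2}.$$
So we may take $\omega_k=\omega_{k+1}\frac{1-\bar\chi}{1+\bar\chi}\ge\omega_{k+1}e^{-3\bar\chi}$ and $\delta_k=\delta_{k+1}+8Te^{-q/2}$.

It follows that $\omega_0\ge e^{-\epsilon^c}\ge1/e$ and $\delta_0/\omega_0\le8eT^2e^{-q/2}\le\delta$. Neighboring datasets give initial states that differ in one user, which completes the proof. ∎

#### Proof of Theorem 3

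Let the target be user 1. Write $Z=x_1-\Delta_{1,T}+W$, where $W=\sum_{i\ge2}(x_i-\Delta_{i,T})$ is independent of user 1. Put $\bar W=W-\mathbb EW$ and $\sigma^2=\operatorname{Var}W$. Users are independent in Algorithm 1, so Theorem 1 gives $\sigma^2+\mathbb E\Delta_{1,T}^2\le CTn_T$.

(i) The guess $\operatorname{sign}(Z-\mathbb EW)$ errs only if $|\bar W-\Delta_{1,T}|\ge1$. This has probability at most $\sigma^2+\mathbb E\Delta_{1,T}^2$.

(ii) Let $f$ clip its argument to $[-1-2\sigma,1+2\sigma]$. By monotonicity of $f$ and Chebyshev's inequality,
$$\mathbb Ef(\bar W+1)-\mathbb Ef(\bar W-1)\ge2\Pr[|\bar W|\le2\sigma]\ge3/2 .$$
For $T\ge T_0$, Theorem 1 gives $\mathbb E|\Delta_{1,T}|\le1/4$ for both values of $x_1$. Since $f$ is 1-Lipschitz, the two expectations of $f(Z-\mathbb EW)$ differ by at least $1$.

The two laws of $Z$ are therefore at total variation distance at least $1/(2+4\sigma)$. Under $(\epsilon^c,\delta)$-DP this distance is at most $\epsilon^c+\delta$. ∎

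#### Proof of Theorem 4

Let $\Phi(u)=\frac12\int_0^\infty(\ln N(\ell)-u)_+\,d\ell$. Then $\Phi(0)=T^*$ and $\Phi(\ln n_T)=T$. The bounds on the slope of $\ln N$ give
$$\frac{\ln^2n}{4B_+}\le T^*\le\frac{\ln^2n}{4B_-}.$$
The function $\Phi$ decreases, and $|\Phi'|\le\ln n/B_-$ on $[-\ln n,\ln n]$. So $|T-T^*|\ge\gamma T^*$ forces
$$|\ln n_T|\ge\frac{\gamma B_-}{4B_+}\ln n,$$
and $\ln n_T$ has the sign of $T^*-T$.

For (i), pad the protocol with constant reports to $\lfloor(1-\gamma)T^*\rfloor$ rounds and apply Theorem 2, whose numerator is $n^{o(1)}$. For (ii), run Algorithm 1 for $\lceil(1+\gamma)T^*\rceil$ rounds, send constant reports afterwards, and apply Theorem 3(i). ∎

#### Clip-Laplace Mechanism

Rescale its common input and output range to $[0,1]$. On input $u$, its density is
$$p(y)=\frac{\epsilon\,e^{-\epsilon|y-u|}}{2-e^{-\epsilon u}-e^{-\epsilon(1-u)}}.$$
The denominator is concave in $u$, so $p\le\epsilon/(1-e^{-\epsilon})$. For $u\le1/2$ the minimum is at $y=1$. With $v=e^{-\epsilon u}$, it equals $\epsilon/(e^\epsilon(2v-v^2)-1)\ge\epsilon/(e^\epsilon-1)$. The case $u\ge1/2$ is symmetric.

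The intervals $[\epsilon/(e^\epsilon-1),\ \epsilon/(1-e^{-\epsilon})]$ grow with $\epsilon$, and their endpoints have ratio $e^\epsilon$. Thus Definition 3 holds in the pure type, and Theorem 2 applies.

On inputs $0$ and $1$, the bit $\mathbf 1\{y>1/2\}$ is randomized response with budget $\epsilon/2$. So Theorem 3 also applies to shuffled Clip-Laplace reports, with the budgets halved.

### B. Convergence Analysis

**Lemma 3 (Residual).** For any positive steps, with $\eta_0=1$, a user with budget $\epsilon$ in Algorithm 1 satisfies
$$\mathbb E\Delta_T^2\le\frac{4e^{\max(\epsilon,\epsilon^2)}}{e^2\epsilon^2}\sum_{\tau=0}^T\eta_\tau^2\exp\Big(\sum_{t=\tau+1}^T\psi_\epsilon(\eta_t/\eta_\tau)\Big).$$

*Proof.* The variables $\xi_t=\operatorname{sign}(\Delta_{t-1})Y_t$ are i.i.d. with law $R_{\epsilon/2}$. Put $\xi_0=1$. Then
$$|\Delta_t|=\big||\Delta_{t-1}|-\eta_t\xi_t\big|\le\max\big(|\Delta_{t-1}|-\eta_t\xi_t,\ \eta_t\xi_t\big).$$
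Unrolling this, as for Lindley's queueing recursion, gives
$$|\Delta_T|\le\max_{0\le\tau\le T}X_\tau,\qquad X_\tau=\eta_\tau\xi_\tau-\sum_{t>\tau}\eta_t\xi_t.$$
Hence $\Delta_T^2\le\sum_\tau(X_\tau)_+^2$. Apply $y_+^2\le4e^{\theta y}/(e\theta)^2$ with $\theta=\epsilon/\eta_\tau$. Independence, the definition of $\psi_\epsilon$ and the bound $\mathbb Ee^{\epsilon\xi_\tau}\le e^{\max(\epsilon,\epsilon^2)}$ finish the proof. ∎

#### Proof of Theorem 1

Fix $\tau$ and put $\sigma=s(\tau)$. By convexity of $\psi_\epsilon$ and (1), the function $t\mapsto\psi_\epsilon(e^{\sigma-s(t)})$ has total variation at most $b^2/4$ on $[\tau,T]$. Replace the sum by an integral and substitute $dt=\ell(s)\,ds$:
$$\sum_{t>\tau}\psi_\epsilon(\eta_t/\eta_\tau)\le\frac{b^2}4+\int_0^\infty\psi_\epsilon(e^{-v})\,\ell(\sigma+v)\,dv .$$
We have $\ell(\sigma+v)\ge\ell(\sigma)-2v/B_-$ and $-b^2e^{-v}/2\le\psi_\epsilon(e^{-v})\le0$. So the right side is at most
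$$-B(\epsilon)\ell(\sigma)+b^2/4+b^2/B_-.$$
Lemma 3 now gives
$$\mathbb E\Delta_{i,T}^2\le C\sum_{\tau=0}^T\exp\big(-2s(\tau)-B(\epsilon_i)\,\ell(s(\tau))\big).$$

When we sum over $i$, each $\tau$ contributes exactly $Cn_T$, by (3). This proves the first claim.

For the second claim, use $\ell(s)\ge2(H-s)/B_+$. Every exponent is then at most $-2HB_-/B_+$, which is at most $-c\sqrt T$ by (4). ∎

#### The Finite Example

Here $\psi_1(\alpha)=-\alpha(1-\alpha)/2$ and $\sum_{\tau\ge0}\eta_\tau^2<51$. Comparison with an integral gives
$$\sum_{j=1}^{300}\big(e^{-j/100}-e^{-j/50}\big)\ge50(1-e^{-3})^2-\tfrac12>44 .$$
So the exponent in Lemma 3 is below $-22$ for $\tau\le1200$. For $\tau>1200$ it is at most $0$, and $\sum_{\tau>1200}\eta_\tau^2<51e^{-24}$. By the proof of Theorem 3(i), the error probability is at most
$$10^6\cdot\frac4e\cdot51\,\big(e^{-22}+e^{-24}\big)<0.024 .$$
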